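# Optimal Solution Approximation for Stationary Infinite Quadratic Programming with Finite Average Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite staircase quadratic programs with positive-definite stage costs and no initial condition, whose data are a stationary random sequence known to the planner. The total cost is typically infinite. We prove that, if the expected optimal cost per stage is bounded, then the solutions of the finite truncations converge almost surely, stage by stage, to an average-optimal solution. No discounting or controllability is assumed, and the matrices need no moments. For each $r>2$, the $r$-variation of the first decision as a function of the horizon is bounded in mean square by a multiple of the cost per stage. The multiple depends only on $r$ and on the number of equations linking consecutive stages. The result covers LQ control with a free initial state. For a prescribed initial state, a separate argument gives geometric convergence when the matrices are stationary and ergodic and the optimal costs grow subexponentially.

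**Key Words.** Infinite quadratic programming, undiscounted optimization, solution convergence, ergodic theorems, variation inequalities, LQ control.

## 1. Introduction

We are concerned with the staircase problem

$$(P)\qquad \min\ \sum_{j=1}^\infty\langle x_j,Q_jx_j\rangle,\qquad \text{s.t.}\quad A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i,\quad i=2,3,\dots$$

Each $Q_j$ is a symmetric positive-definite matrix, and each $b_i$ has at most $n$ components. Let $P[j,N]$ be the finite problem which keeps the variables $x_j,\dots,x_N$ and the equations $j+1,\dots,N$. When feasible, it has a unique solution $\xi^{[j,N]}$, with value $C^*[j,N]$. For $j=1$ we write $\xi^N$ and $C_N^*$.

Benson, Smith, Schochetman, and Bean (Ref. 1) proved that $\xi^N$ converges strongly to the optimal solution whenever some feasible solution has finite total cost. They take the $Q_j$ uniformly bounded and uniformly positive definite, and they also allow an equation on $x_1$ alone. Their theorem asks nothing of the constraint matrices. However, when demands persist and are not discounted, every feasible solution typically has infinite cost. Does convergence survive if finite total cost is weakened to finite cost per stage?

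For arbitrary data it does not. Take $Q_j=1$ and the scalar equations $x_i-(1-1/i)x_{i-1}=1/i$. The data are bounded and $x\equiv1$ is feasible, yet

$$\xi_1^N=1-\sum_{j\le N}j^{-1}\Big/\sum_{j\le N}j^{-2}\to-\infty .$$

Some regularity in time is therefore needed. Our main theorem assumes the following.

**(A1)** The matrices have fixed sizes, and $(Q_j,A_{j+1,j},A_{j+1,j+1},b_{j+1})_{j\ge1}$ is a stationary random sequence.

**(A2)** The truncations are almost surely feasible, and $\lambda=\sup_N \mathbb E\,C_N^*/N<\infty$.

The problem is solved separately for each realization of the data. Periodic and quasiperiodic data with a uniform random phase are included.

To measure how much a decision is revised as the horizon grows, fix $r>2$. For a sequence $a=(a_1,a_2,\dots)$ in a normed space, put

$$V(a)=\sup_{m_0<\dots<m_l}\Big(\sum_{q=1}^l|a_{m_q}-a_{m_{q-1}}|^r\Big)^{1/r},\qquad \|a\|_V=V(0,a_1,a_2,\dots).$$

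A sequence with $V(a)<\infty$ is Cauchy. We prove that, under (A1) and (A2),

$$\mathbb E\,\big\|(Q_1^{1/2}\xi_1^N)_{N\ge1}\big\|_V^2\le\kappa(n,r)\,\lambda ,$$

with a similar bound for later decisions. Hence the truncated solutions converge almost surely. We also show that their limit is average optimal.

Earlier results for persistent costs place conditions on the dynamics. Schochetman and Smith (Ref. 2) obtain average optimality from bounded reachability. Na and Anitescu (Ref. 3) obtain exponential decay of sensitivity from uniform controllability. Bougerol (Ref. 4) treats Riccati recursions with stationary ergodic coefficients under weak controllability, weak observability, and logarithmic moment conditions. Such hypotheses make the effect of early decisions reversible or short-lived.

Without them, the question contains the pointwise ergodic theorem for square-integrable sequences. Indeed, if $Q_j=1$ and $x_i-x_{i-1}=z_{i-1}-z_i$, then

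$$\xi_1^N=(z_1+\dots+z_N)/N-z_1. \tag{1}$$

For this example our bound is the variation inequality of Bourgain (Ref. 5); see also Jones, Kaufman, Rosenblatt, and Wierdl (Ref. 6). From these papers we take the plan of comparing averages with a martingale and applying Lépingle's inequality (Ref. 7).

In general, the averages in (1) are replaced by averages with arbitrary matrix weights. Lai, Robbins, and Wei (Ref. 8) proved convergence of such averages for nonrandom regressors and, for instance, independent errors. Culiuc and Treil (Ref. 9) proved an embedding theorem which yields a maximal inequality along a filtration (Ref. 10). The intervals $[j,N]$ do not form a filtration. Nor can one pass to a filtration by taking absolute values, since the resulting maximal operator is unbounded (Ref. 11). We proceed instead by induction on the dimension, with a new martingale at each step.

Section 2 proves a deterministic variation inequality for least-squares fits. Section 3 derives the convergence theorem for (P). Section 4 treats LQ control, including a prescribed initial state. Other initial conditions are not covered, and we make no attempt to optimize $\kappa(n,r)$.

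## 2. Variation of Local Least-Squares Fits

In this section, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $r$ and $d$. We work with $\mathbb R^p$-valued step functions on a compact interval $\Omega$, with the $L^2$ inner product. Intervals are closed and nondegenerate, and they *overlap* if their interiors meet.

Let $v$ be a $p\times d$ matrix step function whose columns are independent at every point. For an interval $I$, set

$$G_I=\int_I v^tv,\qquad \theta_I(z)=G_I^{-1}\int_Iv^tz,\qquad \Pi_Iz=(z-v\theta_I(z))1_I .$$

The $\Pi_I$ are orthogonal projections. Their ranges increase with $I$ and are orthogonal for nonoverlapping intervals. Thus $\|\Pi_Iz\|^2$ is monotone and superadditive in $I$. It is also continuous in the endpoints. We set $\Pi_I=0$ if $I$ is empty or a point.

For a function $F$ on a family of intervals, $\|F\|_V$ denotes the supremum of $\|(F(I_m))\|_V$ over chains $I_1\subseteq I_2\subseteq\cdots$ in the family. We have $\|FH\|_V\lesssim\|F\|_V\|H\|_V$, and $\|F\|_V\lesssim\sup|F|$ for monotone $F$.

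A *splitting* is a finite ordered list of distinct interior points of $\Omega$, called *cuts*. The *node* $K_t$ of a cut $t$ is the interval around $t$ bounded by the nearest earlier cuts or ends of $\Omega$. Two nodes are nested or nonoverlapping. If $t$ is interior to $K_{t'}$, then $K_t\subseteq K_{t'}$.

A *window at $t$* is an interval $M\subseteq K_t$ with $t$ in its interior. Its parts to the left and right of $t$ are $M^-$ and $M^+$, and we define the projection

$$\Delta_M=\Pi_M-\Pi_{M^-}-\Pi_{M^+}.$$

Consider finitely many cuts $t_i$, not necessarily distinct, windows $M_i$ at $t_i$, and vectors $y_i\in\mathbb R^d$. This family is *admissible* if, for every cut $t$ and every interval $K$ with endpoint $t$,

$$\sum\{y_iy_i^t:\ t_i=t,\ \ M_i^-\subseteq K\text{ or }M_i^+\subseteq K\}\preceq G_K .$$

We shall prove the following assertion by induction on $d$.

**(H$_d$)** For every $v$ with $d$ columns, every splitting, every admissible family, and every $z$,

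$$\sum_i\big\|y_i\cdot(\theta_{M^-}(z)-\theta_{M^+}(z))\big\|_V^2\lesssim\|z\|^2,$$

where the $i$th norm is taken over the windows $M\supseteq M_i$ at $t_i$.

This assertion localizes. If we keep only the indices and windows with $M_i\subseteq M\subseteq K$, the right side may be replaced by $\|\Pi_Kz\|^2$. To see this, apply (H$_d$) on $K$ to $z-v\theta_K(z)$.

**Lemma 2.1.** Let $\sigma(I)=\|\Pi_Ig\|^2$. Suppose that finitely many intervals contain a point $m$ and have $\sigma\le s$. Then there are at most $d+1$ intervals with $\sigma\le4(d+2)^2s$ such that each given interval lies in one of them.

**Proof.** Keep the maximal intervals, ordered so that both endpoints increase. Group them greedily: a group takes successive intervals as long as their union with its first member has $\sigma\le4(d+2)^2s$.

Suppose that there are $d+2$ groups, with first members $I_1,\dots,I_{d+2}$. The vectors $(-\theta_{I_l}(g),1)$ satisfy a nontrivial linear relation with coefficients $c_l$. Scale it so that the partial sum of largest modulus is $c_1+\dots+c_j=1$. Then $j\le d+1$ and $|c_l|\le2$. With $f_l=g-v\theta_{I_l}(g)$, the function

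$$f=\sum_{l\le j}c_lf_l=-\sum_{l>j}c_lf_l$$

has the form $g-v\theta$. The part of $I_j\cup I_{j+1}$ to the left of $m$ lies in $I_l$ for all $l\le j$. The part to the right lies in $I_l$ for all $l>j$. Hence $f$ has norm at most $2(d+2)\sqrt s$ on $I_j\cup I_{j+1}$, contrary to the grouping. □

**Lemma 2.2.** Fix a cut $t$, and write its windows as $M=[t-a,t+b]$. To each step function $f$ one can assign $J_f(a,b)\ge0$ so that

$$\iint_{\|\Pi_Mf\|^2\le s}J_f\,da\,db\lesssim s,\qquad s>0. \tag{2}$$

Moreover, for each pair $f,g$ there is a function bounded in modulus by $(J_fJ_g)^{1/2}$ whose integral over $(0,a)\times(0,b)$ is $\langle\Delta_Mg,f\rangle$.

**Proof.** Put $v_-=v(t-a)$ and $v_+=v(t+b)$. Let $e_f^-$ and $e_f^+$ be the values of $f-v\theta_M(f)$ at the same two points, and let $\Gamma(a,b)=\langle\Pi_Mg,f\rangle$. Away from finitely many horizontal and vertical lines, differentiation gives

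$$\partial_a\|\Pi_Mf\|^2=|e_f^-|^2,\qquad \partial_b\|\Pi_Mf\|^2=|e_f^+|^2,\qquad \partial_b\Gamma=e_g^+\cdot e_f^+ .$$

Also $\partial_ae_f^+=-Ze_f^-$, where $Z=v_+G_M^{-1}v_-^t$. Therefore

$$\partial_a\partial_b\Gamma=-e_g^+\cdot Ze_f^--e_f^+\cdot Ze_g^- .$$

Let $\alpha_k\in(0,1)$ be the eigenvalues of $G_M^{-1}G_{M^-}$, with $G_M$-orthonormal eigenvectors $u_k$. Define

$$\psi=2\sum_k\arcsin\sqrt{\alpha_k}\in[0,\pi d].$$

This is the trace of an analytic matrix function, and

$$\psi_a=\sum_k\sqrt{\frac{1-\alpha_k}{\alpha_k}}\,|v_-u_k|^2,\qquad -\psi_b=\sum_k\sqrt{\frac{\alpha_k}{1-\alpha_k}}\,|v_+u_k|^2 .$$

Since $Z=\sum_k(v_+u_k)(v_-u_k)^t$, the Cauchy–Schwarz inequality gives $\|Z\|^2\le-\psi_a\psi_b$. Put

$$J_f=\psi_a|e_f^+|^2-\psi_b|e_f^-|^2 .$$

A second use of Cauchy–Schwarz gives $|\partial_a\partial_b\Gamma|\le(J_fJ_g)^{1/2}$.

Now $J_f$ is the Jacobian of $(a,b)\mapsto(\psi,\|\Pi_Mf\|^2)$. Choose a smooth nondecreasing $\chi$ on $[0,\infty)$ with $0\le\chi\le2s$ and $\chi'=1$ on $[0,s]$. The functions involved are continuous and piecewise smooth. On any rectangle away from the axes, Green's theorem gives

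$$\iint\chi'(\|\Pi_Mf\|^2)J_f=\Big|\oint\chi(\|\Pi_Mf\|^2)\,d\psi\Big|\le8\pi ds,$$

because $\psi$ is monotone on each side. This proves (2), and in particular $J_f$ is integrable. Finally, $\Gamma$ is continuous up to the axes and $\Gamma(0,0)=0$. Hence the integral of $\partial_a\partial_b\Gamma$ is $\Gamma(a,b)-\Gamma(a,0)-\Gamma(0,b)=\langle\Delta_Mg,f\rangle$. □

**Lemma 2.3.** Assume (H$_d$). Given a splitting and a step function $g_t$ for each cut, let

$$\zeta_{k,t}(z)=2^{-k/2}\,\|\langle\Delta_Mg_t,z\rangle\|_V ,$$

the norm being over the windows at $t$ with $\|\Pi_Mg_t\|^2\le2^k$. Then

$$\sum_t\sum_{k\in\mathbb Z}\zeta_{k,t}(z)^2\lesssim\|z\|^2 .$$

**Proof.** Fix $t$, and write $g=g_t$ and $\sigma=\|\Pi_Mg\|^2$. The function $\Delta_Mg$ has the form $v\theta$ on each of $M^\pm$, and it is orthogonal to the columns of $v$. Hence

$$\langle\Delta_Mg,z\rangle=y(M)\cdot(\theta_{M^-}(z)-\theta_{M^+}(z)),\qquad y(M)=\int_{M^-}v^t\Delta_Mg .$$

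For each of finitely many $k$, choose a finite chain $M_{k1}\subseteq M_{k2}\subseteq\cdots$ with $\sigma\le2^k$. Let $O_{km}$ be the rectangle $(0,a)\times(0,b)$ of $M_{km}$, minus that of its predecessor. Put

$$\mu_{km}=\iint_{O_{km}}(2^k/\sigma)^{1/2}J_g,\qquad y_{km}=\frac{y(M_{km})-y(M_{k,m-1})}{\sqrt{\mu_{km}}},$$

with $y(M_{k0})=0$. By (2), $J_g=0$ almost everywhere on $\{\sigma=0\}$, and $\sum_m\mu_{km}\lesssim2^k$. If $\mu_{km}=0$, the numerator vanishes by Lemma 2.2, and we omit that term.

Let $K$ have endpoint $t$, and let $f=vu1_K$ with $u\in\mathbb R^d$. If one half of $M$ lies in $K$, then $u\cdot y(M)=\pm\langle\Delta_Mg,f\rangle$, with a sign determined by the side of $K$. For such $M_{km}$, Lemma 2.2 gives

$$(u\cdot y_{km})^2\le\iint_{O_{km}}(\sigma/2^k)^{1/2}J_f .$$

Summing over $m$ and $k$ bounds the total by a multiple of $\iint J_f\lesssim\|f\|^2=u^tG_Ku$. Thus the windows $M_{km}$ and vectors $y_{km}$, collected over all cuts, are admissible up to a constant factor.

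Let $N_{km}$ be the corresponding norms in (H$_d$). Since $y(M_{km})=\sum_{l\le m}\sqrt{\mu_{kl}}\,y_{kl}$, the $V$-norm along the $k$th chain is at most

$$\sum_l\sqrt{\mu_{kl}}\,N_{kl}\lesssim2^{k/2}\Big(\sum_lN_{kl}^2\Big)^{1/2}.$$

Square, sum over $k$ and $t$, and apply (H$_d$). □

We now prepare the induction step. Until Theorem 2.1, assume (H$_d$), let $(v,g)$ have $d+1$ independent columns at every point, and fix $z$. Put

$$\sigma(I)=\|\Pi_Ig\|^2>0,\qquad \gamma(I)=\langle\Pi_Ig,z\rangle,\qquad \beta_I=\gamma(I)/\sigma(I).$$

Thus $\beta_I$ is the coefficient of $g$ in the least-squares fit of $z$ by $(v,g)$ on $I$. The *level* of a number $s>0$ is the integer $k$ with $2^{k-1}<s\le2^k$. The level of an interval $I$ is that of $\sigma(I)$.

We construct nested partitions of $\Omega$ into *cells*. Choose $k_0$ below the levels of all intervals to be estimated; no constant will depend on it. For generation $k_0$, divide $\Omega$ from left to right into pieces with $\sigma=2^{k_0}$, the last one possibly smaller. For generation $k>k_0$, scan generation $k-1$ from the left. Start with one cell, and append the next as long as the current union has $\sigma<2^{k-2}$ and the new union has $\sigma\le2^k$. Then start another cell. Stop at the first generation with $2^{k-2}>\sigma(\Omega)$, which has a single cell.

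A cell is labeled by its generation $k$, and we put $\ell(U)=2^k$. We write $U\le R$ if $U$ is $R$ or a descendant of $R$. When assigning points to cells, we take cells half-open on the right, except the last. A cell is *full* if $\sigma(U)\ge\ell(U)/4$.

Always $\sigma(U)\le\ell(U)$, and the union of two adjacent cells has $\sigma\ge\ell(U)/4$. By superadditivity, a cell has boundedly many children. For the same reason, an interval with an endpoint in $U$ and with $\sigma\le\ell(U)$ is covered by the *neighbors* of $U$. These are the cells of the same generation at most 12 places away, including $U$.

The cells carry a martingale. The vectors

$$\phi_U=\Pi_Ug-\sum_{U'\text{ child of }U}\Pi_{U'}g$$

are mutually orthogonal. Regard each cell as a point of mass $\|\phi_U\|^2$, and put $h(U)=\langle\phi_U,z\rangle/\|\phi_U\|^2$ when this mass is positive. Then $\|h\|_2\le\|z\|$. The set $\hat R=\{U:U\le R\}$ has mass $\sigma(R)$, and the mean of $h$ on it is $\beta_R$.

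These means, taken from the top generation downward, form a martingale. Let $E_R$ be the squared norm of its increment when $\hat R$ is divided into $\{R\}$ and the sets belonging to the children of $R$. Then $\sum_RE_R\le\|z\|^2$.

A *segment* $S$ is a sequence of cells, each the parent of the preceding one. Let $W(S)$ be the variation $V$ of the numbers $\beta_U$ over the full cells of $S$. A *region* is a set of cells which has a largest element and contains every cell between any member and that element.

**Lemma 2.4.**

(i) If $m(U)\ge\sigma(U)$, $w_U\ge0$, and $\sum_{U\le R}w_U\lesssim m(R)$ for all $R$, then $\sum_Uw_U(\gamma(U)/m(U))^2\lesssim\|z\|^2$.

(ii) The sum of $\ell(U)(\beta_U-\beta_{U'})^2$ over adjacent full cells $U,U'$ of the same generation is $\lesssim\|z\|^2$.

(iii) Let segments $S_i$ in a region $\mathcal R$ have weights $\omega_i\ge0$. Suppose that, for each $R\in\mathcal R$, the segments with lowest cell $\le R$ have total weight $\lesssim\ell(R)$. Then $\sum_i\omega_iW(S_i)^2\lesssim\sum_{R\in\mathcal R}E_R$.

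**Proof.** (i) This is the usual Carleson embedding argument. Let $h^*$ be the martingale maximal function. The maximal cells with $|\gamma(U)|>s\,m(U)$ give disjoint sets $\hat U\subseteq\{h^*>s\}$. So all cells satisfying this inequality have total weight $\lesssim s^{-1}\int_{h^*>s}|h|$. Multiply by $2s$, integrate, and use Doob's inequality.

(ii) To each pair associate the function

$$\ell(U)^{1/2}\big(1_{\hat U}/\sigma(U)-1_{\hat U'}/\sigma(U')\big).$$

It has mean zero, supremum $\lesssim\ell(U)^{-1/2}$, and $L^1$ norm $\lesssim\ell(U)^{1/2}$. Two such functions of generations $l\le k$ therefore have inner product of modulus $\lesssim2^{(l-k)/2}$. The inner product vanishes unless the common endpoint of the lower pair is one of the three endpoints of the upper pair. Thus each function interacts with boundedly many others in each generation, and the Gram matrix has bounded absolute row sums. Pairing the functions with $h$ proves (ii).

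(iii) Let $V^*$ be the $r$-variation of the martingale started at the top of $\mathcal R$ and stopped on leaving $\mathcal R$. Lépingle's inequality (Ref. 7) states that $\|V(X)\|_2\le C_r\|X_\infty-X_0\|_2$ for a square-integrable martingale $X$ and $r>2$. Hence $\|V^*\|_2^2\lesssim\sum_{\mathcal R}E_R$.

If $W(S_i)>s$, then $V^*>s$ on $\hat U$, where $U$ is the lowest full cell of $S_i$. The maximal such cells are disjoint and have $\ell(U)\le4\sigma(U)$. So these segments have total weight at most a constant times the mass of $\{V^*>s\}$. Multiply by $2s$ and integrate. □

Put $B_U=\beta_U$ if $U$ is full, and $B_U=0$ otherwise. Let $\varepsilon_U$ be the supremum of $\|\beta_I-B_U\|_V$ over chains of intervals which have a common endpoint in $U$ and satisfy $\ell(U)/2<\sigma(I)\le\ell(U)$. If there is no such chain, put $\varepsilon_U=0$.

**Lemma 2.5.** $\ \sum_U\ell(U)\varepsilon_U^2\lesssim\|z\|^2$.

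**Proof.** Order the interior endpoints of cells by decreasing highest generation in which they occur, breaking ties arbitrarily. Apply Lemma 2.3 to this splitting, with $g_t=g$.

*Step 1: weights.* A cut interior to a cell $R$ has its node inside $R$. Also, $\langle\Delta_Mg,g\rangle=\sigma(M)-\sigma(M^-)-\sigma(M^+)$ is a combination of three monotone functions. Lemma 2.3 applied to $\Pi_Rg$, and this identity, give respectively

$$\sum_{t\in\operatorname{int}R}\ \sum_k\zeta_{k,t}(g)^2\lesssim\sigma(R),\qquad \zeta_{k,t}(g)^2\lesssim2^k. \tag{3}$$

For $U$ of generation $k$, let $\alpha_U(z)$ be the sum of $\zeta_{k,t}(z)$ over the cuts which are endpoints of its neighbors. Then $\sum_U\alpha_U(z)^2\lesssim\|z\|^2$. Put $w_U=\alpha_U(g)^2$ if all neighbors are full, and $w_U=\alpha_U(g)^2+\ell(U)$ otherwise. We claim that

$$\sum_{U\le R}w_U\lesssim\ell(R). \tag{4}$$

For the terms $\alpha_U(g)^2$, use the first part of (3) for cuts interior to neighbors of $R$, and the second part for their endpoints. The last cells of the generations contribute a geometric series.

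Consider any other nonfull cell, of generation $k$ and with right endpoint $t$. Its union with the next cell of generation $k-1$ is a window $M$ at $t$, and the construction gives $\|\Delta_Mg\|^2>2^{k-2}$. Shrink $M$ until equality holds. Then $\sigma(M)\le2^k$, so $\zeta_{k,t}(g)^2\ge2^{k-4}$. Thus $\ell(U)\lesssim\alpha_U(g)^2$ for the neighbors $U$ of this cell, and (4) follows.

*Step 2: errors inside cells.* Define

$$X_R(I)=\gamma(I\cap R)-\beta_R\,\sigma(I\cap R),\qquad Y_R=X_R-\sum_{R'\text{ child of }R}X_{R'} .$$

Then $X_U=\sum_{R\le U}Y_R$, and $Y_R(I)=0$ unless an endpoint of $I$ is interior to $R$. If $R$ has generation $l>k_0$, splitting $I\cap R$ successively gives

$$Y_R(I)=\sum_t\langle\Delta_{I\cap K_t}g,\ z-\beta_Rg\rangle+\sum_{R'}(\beta_{R'}-\beta_R)\,\sigma(I\cap R').$$

Here $t$ runs over the boundedly many cuts separating the children of $R$, and a term is zero if $t\notin\operatorname{int}I$. Hence $\|Y_R\|_V\lesssim\ell(R)^{1/2}\rho_R$, where

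$$\rho_R=E_R^{1/2}+\sum_t\big(\zeta_{l,t}(z)+|\beta_R|\,\zeta_{l,t}(g)\big).$$

In generation $k_0$, the same bound holds with $\rho_R=\|z1_R\|$, because the increments of $\Pi_{I\cap R}$ along a chain are mutually orthogonal projections. Lemma 2.3, (3), and Lemma 2.4(i) with $m=\sigma$ give $\sum_R\rho_R^2\lesssim\|z\|^2$.

Take a chain as in the definition of $\varepsilon_U$, where $U$ has generation $k$. In generation $l$, at most one cell contains the fixed endpoint in its interior. The other functions $Y_R$ of that generation are supported on disjoint stretches of the chain. Since $r\ge2$, summation over the neighbors $U'$ of $U$ gives

$$\Big\|\sum_{U'}X_{U'}\Big\|_V\lesssim\ell(U)^{1/2}\tau_U,\qquad \tau_U=\sum_{l\le k}2^{(l-k)/2}\Big(\sum_R\rho_R^2\Big)^{1/2}.$$

The inner sum is over the cells of generation $l$ below neighbors of $U$. By Cauchy–Schwarz, $\sum_U\tau_U^2\lesssim\sum_R\rho_R^2\lesssim\|z\|^2$.

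*Step 3: conclusion.* Split $I$ successively at the endpoints $t$ of generation $k$ in its interior. This gives

$$\gamma(I)-B_U\sigma(I)=\sum_t\langle\Delta_{I\cap K_t}g,\ z-B_Ug\rangle+\sum_{U'}X_{U'}(I)+\sum_{U'}(\beta_{U'}-B_U)\,\sigma(I\cap U').$$

If all neighbors are full, the last sum has $V$-norm $\lesssim\ell(U)\sum|\beta_{U'}-\beta_{U''}|$, summed over adjacent full neighbors. Otherwise its norm is $\lesssim\sum_{U'}|\gamma(U')|$. Moreover, $|B_U|\le4|\gamma(U)|/\ell(U)$, and $\|1/\sigma\|_V\lesssim1/\ell(U)$ on the chain. Consequently,

$$\ell(U)\varepsilon_U^2\lesssim\alpha_U(z)^2+\tau_U^2+\ell(U)\sum(\beta_{U'}-\beta_{U''})^2+w_U\sum_{U'}\big(\gamma(U')/\ell(U')\big)^2 .$$

Sum over $U$. The third term is covered by Lemma 2.4(ii). The fourth is covered by Lemma 2.4(i) with $m=\ell$, since (4) persists when weights are moved to neighbors. □

A *ray from $t$* is the family of intervals with endpoint $t$ lying between a given smallest and a given largest such interval. Let $S$ be a segment of cells containing $t$. Suppose that some interval with endpoint $t$ has level at least the top generation of $S$. Put $\varepsilon(S)^2=\sum_{U\in S}\varepsilon_U^2$.

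On any ray from $t$ whose levels are generations of $S$, the definition of $\varepsilon_U$ gives

$$\|\beta_I-B_{U(I)}\|_V\lesssim\varepsilon(S), \tag{5}$$

where $U(I)\in S$ has generation equal to the level of $I$. Continuity of $\beta_I$ at a change of level gives, for consecutive cells of $S$,

$$|B_U-B_{U'}|\le\varepsilon_U+\varepsilon_{U'}. \tag{6}$$

An increment of $B$ between a full and a nonfull cell is the sum of an increment between full cells and one step of the kind in (6). Hence

$$V(B_U:U\in S)\lesssim W(S)+\varepsilon(S). \tag{7}$$

**Lemma 2.6.** Let $f_i$ be finitely many real functions, each defined on a ray. Suppose that, for every interval $K$, their restrictions to the subintervals of $K$ satisfy $\sum_i\|f_i|_K\|_V^2\lesssim\sigma(K)$. Then $\sum_i\|f_i\beta\|_V^2\lesssim\|z\|^2$.

**Proof.** First let $f_i=\sqrt{\omega_i}$ be constant on a ray from $t_i$ with smallest member $I_i$. Let $S_i$ consist of the cells containing $t_i$ whose generations are levels of this ray.

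If the lowest cell of $S_i$ is $\le R$, then $\sigma(I_i)\le\ell(R)$, and $I_i$ either lies in $R$ or contains an endpoint of $R$. By the hypothesis and Lemma 2.1, these indices have total weight $\lesssim\ell(R)$. By (5) and (7), the norm of $\beta$ on the ray is

$$\lesssim|B_{\text{lowest cell of }S_i}|+W(S_i)+\varepsilon(S_i).$$

The weighted sums of squares of these three terms are bounded by Lemma 2.4(i), Lemma 2.4(iii), and Lemma 2.5, respectively.

In general, choose a finite chain $I_1\subseteq I_2\subseteq\cdots$ in each ray. Suppress $i$, write $f_m=f(I_m)$ and $\beta_m=\beta_{I_m}$, and set $f_0=\beta_0=0$. The increments of $f\beta$ are

$$(f_m-f_{m-1})\beta_m+f_{m-1}(\beta_m-\beta_{m-1}).$$

By duality, the squared $\ell^r$ norm of the first terms is $\sum_mq_m(f_m-f_{m-1})^2\beta_m^2$ for some $q\ge0$ of unit norm in $\ell^{r/(r-2)}$. By Hölder's inequality, the weights $q_m(f_m-f_{m-1})^2$, attached to the rays $\{I_m\}$, satisfy the hypothesis of the constant case.

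For the second terms, mark the first $m$ with $f_m\ne0$, and then each $m$ at which $|f_m|$ first exceeds twice its value at the previous mark. The squared $\ell^r$ norm is at most

$$4\sum_{m\text{ marked}}f_m^2\,\|\beta\|_V^2,$$

each norm being over the part of the ray starting at $I_m$. The marked values grow geometrically, so those with $I_m\subseteq K$ have sum of squares $\lesssim\|f|_K\|_V^2$. The constant case applies again. □

**Lemma 2.7.** Take any splitting, finitely many windows $M_i$ at cuts $t_i$, and $s_i=\min\{\sigma(M_i^-),\sigma(M_i^+)\}$. Suppose that weights $\omega_i\ge0$ satisfy

$$\sum\{\omega_i:t_i=t,\ s_i\le s\}\lesssim s\qquad\text{for all }t,s. \tag{8}$$

Then $\sum_i\omega_i\|\beta_{M^-}-\beta_{M^+}\|_V^2\lesssim\|z\|^2$, the $i$th norm being over the windows $M\supseteq M_i$ at $t_i$.

**Proof.** Nodes now refer to the given splitting. Let $S_i$ consist of the cells containing $t_i$, with generations from the level of $s_i$ to the level of $\max\sigma(K_{t_i}^\pm)$. By (5), the $i$th norm is $\lesssim V(B_U:U\in S_i)+\varepsilon(S_i)$.

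For any cell $R$ and point $m$, we have

$$\sum\{\omega_i:t_i\in R,\ s_i\le\ell(R),\ m\in K_{t_i}\}\lesssim\ell(R). \tag{9}$$

Indeed, if $t<t'<m$ are two cuts occurring here, then $t$ is the earlier one, so $K_{t'}^-\subseteq[t,t']$. Apart from the leftmost, these cuts therefore have nonoverlapping halves $K_t^-$ inside $R$. By (8), the weight at $t$ is $\lesssim\sigma(K_t^-)$. The cuts to the right of $m$ are treated symmetrically. The two extreme cuts and a cut at $m$ each contribute $\lesssim\ell(R)$.

If $R\in S_i$, then $s_i\le\ell(R)$ and $\sigma(K_{t_i})>\ell(R)/2$. Such a node contains an endpoint of $R$ or lies inside $R$. Those inside $R$ overlap pairwise by superadditivity, so they are nested and have a common point. Thus (9) gives

$$\sum\{\omega_i:R\in S_i\}\lesssim\ell(R). \tag{10}$$

With Lemma 2.5, this bounds $\sum_i\omega_i\varepsilon(S_i)^2$.

We next divide the cells into regions. Mark the top cell. Whenever $U$ is marked, take the maximal nodes $J\subseteq\operatorname{int}U$, and mark the maximal cells whose closures lie in the interior of one of these $J$. The region $\mathcal R(U)$ consists of the cells whose nearest marked ancestor, possibly the cell itself, is $U$.

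Each $S_i$ meets at most two regions. Otherwise it would contain marked cells $U''<U'$ of successive rounds, and also a cell above $U'$. Then $t_i$ would be interior to a node inside $U'$. This gives $K_{t_i}\subseteq U'$ and $\sigma(K_{t_i})\le\ell(U')$, so $S_i$ could not extend above $U'$.

We check the hypothesis of Lemma 2.4(iii) for the segments $S_i\cap\mathcal R(U)$. Fix $R\in\mathcal R(U)$, and suppose that $S_i$ contains a cell $R'\le R$ of this region.

- If $K_{t_i}\not\subseteq\operatorname{int}U$, then $K_{t_i}$ contains an endpoint of $R$. By (9), these indices have weight $\lesssim\ell(R)$.
- Otherwise $K_{t_i}$ lies in one of the maximal nodes $J$, and $\ell(R')<2\sigma(J)$. Since $R'\in\mathcal R(U)$, its closure contains an endpoint of $J$. For each $J$ there are at most four such cells per generation. By (10), the weight associated with $J$ is $\lesssim\min\{\sigma(J),\ell(R)\}$. These nodes $J$ overlap $R$ but not each other, and all but two lie in $R$. The total is again $\lesssim\ell(R)$.

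Apply (7) to the at most two pieces of each $S_i$, and (6) to the step between them. Lemma 2.4(iii) bounds the contribution of the terms $W$ in each region by its sum of $E_R$. The regions are disjoint, which completes the proof. □

**Theorem 2.1.** For $r>2$, (H$_d$) holds for every $d$.

**Proof.** The case $d=0$ is trivial. Assume (H$_d$), and take an admissible family $\tilde y_i\in\mathbb R^{d+1}$ for $(v,g)$. The vectors $y_i$ formed by the first $d$ components are admissible for $v$.

Put $\eta_I=(-\theta_I(g),1)$ and $c_i(I)=\tilde y_i\cdot\eta_I$. The coefficient vector of the fit by $(v,g)$ is $(\theta_I(z),0)+\beta_I\eta_I$. Its first summand is covered by (H$_d$). It remains to estimate

$$c_i(M^-)\beta_{M^-}-c_i(M^+)\beta_{M^+}=a_i(\beta_{M^-}-\beta_{M^+})+f_i(M^-)\beta_{M^-}-f_i(M^+)\beta_{M^+}. \tag{11}$$

Here $a_i$ is whichever of $c_i(M_i^\pm)$ has the smaller modulus, and $f_i=c_i-a_i$.

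Let $K$ have left endpoint $t$. We claim that

$$\sum\{\|c_i\|_V^2:t_i=t,\ M_i^+\subseteq K\}\lesssim\sigma(K), \tag{12}$$

where each norm is over the ray from $M_i^+$ to $K$. On this ray,

$$c_i(I)=\tilde y_i\cdot\eta_K-y_i\cdot\theta_I(\Pi_Kg).$$

By admissibility, the squares of the first terms sum to at most $\sigma(K)$. For the second terms, reflect $v|_K$ and the $M_i^+$ across $t$, and extend $\Pi_Kg$ by zero. Then apply (H$_d$) with the single cut $t$. This proves (12), and the same holds on the left.

In particular, the weights $a_i^2$ satisfy (8). Lemma 2.7 therefore bounds the first term on the right of (11).

For the last term, we verify the hypothesis of Lemma 2.6 for $f_i$ on the ray from $M_i^+$ to $K_{t_i}^+$. Fix an interval $K$. Only indices with $M_i^+\subseteq K$ contribute. We have

$$c_i(M^+)-c_i(M^-)=y_i\cdot(\theta_{M^-}(g)-\theta_{M^+}(g)).$$

So the localized form of (H$_d$) shows that the indices with $M_i\subseteq K$ contribute $\lesssim\sigma(K)$.

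For the other indices, $K_{t_i}$ extends to the left of $K$. If $t<t'$ are two such cuts, then $t'$ is the earlier one, so $K_t^+\subseteq[t,t']$. The intervals $K\cap K_t^+$ thus do not overlap. By (12) and superadditivity, these indices also contribute $\lesssim\sigma(K)$.

Lemma 2.6 now bounds the last term of (11). The middle term is symmetric. □

## 3. Approximation of Optimal Solutions

We first translate Theorem 2.1 into a statement about finite staircase programs with arbitrary deterministic data. Decisions in a block $B$ of stages are measured in the cost norm $(\sum_{l\in B}\langle x_l,Q_lx_l\rangle)^{1/2}$.

**Theorem 3.1.** Let $r>2$. Suppose that $P[1,T]$ is feasible, the $Q_j$ are positive definite, and each $b_i$ has at most $n$ components. Partition $\{1,\dots,T\}$ into blocks of consecutive stages. For a block $B=\{j,\dots,k\}$, let $X_B$ be the sequence

$$\big(\xi_j^{[j,N]},\dots,\xi_k^{[j,N]}\big),\qquad N=k,\dots,T .$$

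Then $\sum_B\|X_B\|_V^2\le\kappa(n,r)\,C_T^*$, where $\kappa$ depends only on $n$ and $r$.

**Proof.** Change variables so that $Q_j=I$. Add zero equations so that each $b_i$ has $n$ components, and put $A_{11}=0$ and $A_{T+1,T}=0$.

Append $n$ new variables with unit quadratic cost to each stage. For $\delta>0$, replace $A_{jj}$ and $A_{j+1,j}$ by $[A_{jj},\delta I]$ and $[A_{j+1,j},\delta I]$. The solution of each perturbed $P[j,N]$ has norm at most that of the original solution. As $\delta\to0$, the old variables of any limit point are feasible for the original problem. So the perturbed solution converges to the original one, with the new variables zero.

It therefore suffices to treat small $\delta>0$. The matrices $A_{j+1,j}A_{jj}^t$ have been increased by $\delta^2I$, so we may assume them invertible.

Consider sequences of the form

$$x_l=A_{ll}^tp_l+A_{l+1,l}^tp_{l+1}. \tag{13}$$

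For these, the homogeneous equations $2,\dots,T$ become a three-term recurrence for $p$, with invertible outer coefficients. Its solutions form a space of dimension $2n$, and every solution on consecutive indices extends to a global one. Write the resulting sequences as $x_l=v_l\theta$, with $\theta\in\mathbb R^{2n}$.

Let $z=\xi^T$. Minimum-norm solutions lie in the row space of their constraints, so both $z$ and $\xi^{[j,N]}$ have the form (13) on stages $j,\dots,N$. Their difference solves the homogeneous equations there, and hence equals $v\theta$ for some $\theta$. Conversely, every $z+v\theta$ is feasible.

Represent stage $l$ by the interval $[l-1,l]$, padding vectors with zeros to a common length. We have shown that

$$\xi^{[j,N]}=\Pi_{[j-1,N]}z .$$

If the columns of $v$ are dependent somewhere, append the rows $\epsilon I$ to $v$ and zeros to $z$. The residuals converge as $\epsilon\to0$, so we may assume independence.

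Cut at the block boundaries, in order from left to right. For $B=\{j,\dots,k\}$ and $N>k$, the interval $M=[j-1,N]$ is a window at $k$, with $M^-=[j-1,k]$. The function $(\Pi_Mz-\Pi_{M^-}z)1_{M^-}$ lies in the span of the columns of $v1_{M^-}$. For a unit vector $g$ of this span, its inner product with $g$ is $\langle\Delta_Mg,z\rangle$.

By Theorem 2.1, Lemma 2.3 applies with $d=2n$. Use its terms $\zeta_{0,t}$, once for each of the $2n$ members of an orthonormal basis of each span. Together with $\sum_B\|\Pi_{[j-1,k]}z\|^2\le\|z\|^2=C_T^*$, this proves the theorem. □

We can now answer the question of Section 1. Write $c_k(x)=\sum_{j\le k}\langle x_j,Q_jx_j\rangle$.

**Theorem 3.2.** In problem (P), let the $Q_j$ be positive definite, let each $b_i$ have at most $n$ components, and assume (A1) and (A2).

(i) For every $r>2$ and $k\ge1$, in the cost norm,

$$\mathbb E\,\big\|(\xi_1^N,\dots,\xi_k^N)_{N\ge k}\big\|_V^2\le\kappa(n,r)\,k\lambda .$$

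(ii) Almost surely, $x_j^*=\lim_N\xi_j^N$ exists for every $j$, and $x^*$ is feasible.

(iii) Almost surely, $C_N^*/N$ has a finite limit $\Lambda$, and

$$c_N(x^*)/N\to\Lambda,\qquad c_N(x^*-\xi^N)/N\to0 .$$

Every feasible $x$ has $\liminf c_N(x)/N\ge\Lambda$. Thus $x^*$ is average optimal.

**Proof.** (i) We use the standard transference argument. Fix $L\ge k$, and apply Theorem 3.1 with blocks of length $k$, where $T>L$ is a multiple of $k$. At least $(T-L)/k$ blocks have $L$ or more stages available from their start. By stationarity, the term of each such block has expectation at least

$$\mathbb E\,\big\|(\xi_1^N,\dots,\xi_k^N)_{k\le N\le L}\big\|_V^2 .$$

This quantity is therefore at most $\kappa k\lambda T/(T-L)$. Let $T\to\infty$, and then $L\to\infty$.

(ii) By (i), each sequence $(\xi_j^N)_N$ is almost surely Cauchy. Each equation involves two stages and passes to the limit.

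(iii) Dropping an equation shows that $C^*[1,N]\ge C^*[1,k]+C^*[k+1,N]$. By Kingman's ergodic theorem for stationary superadditive families (Ref. 12), $C_N^*/N\to\Lambda$ almost surely, with $\mathbb E\Lambda=\lambda$. Every feasible $x$ has $c_N(x)\ge C_N^*$, which gives the lower bound.

For the upper bound, put

$$D_j^L=\frac1L\sum_{N=j+1}^{j+L}\big(C^*[j,N]-C^*[j+1,N]\big).$$

The summands are nonnegative, the sequence is stationary in $j$, and $\mathbb ED_j^L=\mathbb EC_{L+1}^*/L\to\lambda$. Since $c_k(\xi^N)\le C^*[1,N]-C^*[k+1,N]$ for $N>k$,

$$\sum_{j\le k}D_j^L\ge\frac1L\sum_{N=k+1}^{L+1}c_k(\xi^N)\longrightarrow c_k(x^*),\qquad L\to\infty .$$

Komlós' theorem (Ref. 13) states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely. Apply it to $(D_1^L)_L$. By stationarity, the same subsequence works for every $j$. The limits $D_j$ form a stationary sequence, and $\mathbb ED_j\le\lambda$ by Fatou's lemma. We obtain

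$$C_k^*\le c_k(x^*)\le D_1+\dots+D_k .$$

By the ergodic theorem, the right side divided by $k$ converges to a limit with mean at most $\lambda$. This limit is at least $\Lambda$, so it equals $\Lambda$ almost surely. Finally, optimality of $\xi^N$ gives $c_N(x^*-\xi^N)=c_N(x^*)-C_N^*=o(N)$. □

Part (i) limits the number of substantial revisions. The probability that the first decision changes by more than $\epsilon$, in the cost norm, over each of $K$ successive ranges of horizons is at most

$$\kappa(n,r)\,\lambda\,\epsilon^{-2}K^{-2/r}.$$

The ranges may depend on the data.

Example (1) shows the limits of the theorem. With independent Cauchy variables $z_j$, the decisions do not converge, so (A2) cannot be dropped. The variation inequality for averages fails at $r=2$ (Ref. 14), so the range $r>2$ cannot be enlarged. The first example of Section 1 shows that boundedness cannot replace (A1).

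A special case is a ratio ergodic theorem for matrix products.

**Corollary 3.1.** Let $(F_j,z_j)$ be stationary, where $F_j$ is an $n\times n$ matrix, $z_j\in\mathbb R^n$, and $\mathbb E|z_1|^2<\infty$. Put $\Phi_1=I$ and $\Phi_j=F_j\cdots F_2$. Then

$$\theta_N=\Big(\sum_{j\le N}\Phi_j^t\Phi_j\Big)^{-1}\sum_{j\le N}\Phi_j^tz_j$$

converges almost surely, and $\mathbb E\,V(\theta)^2\le\kappa(n,r)\,\mathbb E|z_1|^2$ for $r>2$.

**Proof.** Take $Q_j=I$ and $x_i-F_ix_{i-1}=F_iz_{i-1}-z_i$. The feasible solutions are $x_j=\Phi_j\theta-z_j$. Hence $\xi_1^N=\theta_N-z_1$ and $\lambda\le\mathbb E|z_1|^2$. Apply Theorem 3.2. □

## 4. Application to Control Theory

We turn to the undiscounted LQ problem

$$(C)\qquad \min\ \sum_{j=1}^\infty\big[y_j^tS_jy_j+u_{j-1}^tR_{j-1}u_{j-1}\big],\qquad \text{s.t.}\quad y_i=A_{i-1}y_{i-1}+B_{i-1}u_{i-1}+d_i,$$

with $y_j\in\mathbb R^n$ and with $S_j$, $R_j$ symmetric and positive definite. The stage variable is $x_j=(y_j,u_{j-1})$.

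If the equations are imposed only for $i\ge2$, the initial state $y_1$ is a decision. It may include design quantities which no later control can alter. If the equations are imposed for $i\ge1$, then $y_0$ is prescribed. In either case, $\xi^N$ and $C_N^*$ refer to the $N$-stage truncation.

**Theorem 4.1.** Suppose that the initial state is free, that $(A_j,B_j,S_j,R_{j-1},d_{j+1})_{j\ge1}$ is stationary, and that $\sup_N\mathbb EC_N^*/N<\infty$. Then the finite-horizon optimal states and controls converge almost surely, at every stage, to an average-optimal trajectory. The bound of Theorem 3.2(i) holds with $n$ the state dimension, whatever the number of controls.

**Proof.** This is Theorem 3.2 with $Q_j=\operatorname{diag}(S_j,R_{j-1})$, $A_{i,i-1}=[-A_{i-1},0]$, $A_{ii}=[I,-B_{i-1}]$, and $b_i=d_i$. □

A prescribed initial state is much easier. In that case stationarity forces the effect of every control to be reversible, although the system need not be controllable.

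**Theorem 4.2.** Suppose that $(A_j,B_j,S_{j+1},R_j)_{j\ge0}$ is stationary and ergodic. Almost surely, the following holds for every prescribed $y_0$ and every sequence $(d_i)$ with $\log(1+C_N^*)=o(N)$: for each $j$, the decision $\xi_j^N$ converges geometrically as $N\to\infty$.

**Proof.** Let $\mathcal N_t$ be the subspace of states at time $t$ which the homogeneous system can steer to zero in finite time. It is the preimage of $\mathcal N_{t+1}+\operatorname{im}B_t$ under $A_t$. Hence

$$\operatorname{codim}\mathcal N_t\le\operatorname{codim}(\mathcal N_{t+1}+\operatorname{im}B_t)\le\operatorname{codim}\mathcal N_{t+1}.$$

The two ends have the same distribution, so equality holds almost surely. Therefore $\operatorname{im}B_t\subseteq\mathcal N_{t+1}$ and $A_t\mathcal N_t\subseteq\mathcal N_{t+1}$. A homogeneous trajectory starting at zero thus remains in the spaces $\mathcal N_t$.

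Call $t\ge1$ *good* if every $y\in\mathcal N_t$ can be steered to zero by time $t+L$ at a cost of at most $L\,y^tS_ty$. For a large fixed integer $L$, this event has positive probability. By the ergodic theorem there is $c>0$ such that, almost surely, for each $j$ and all large $N$, the range $[j,N-L]$ contains at least $cN$ good times spaced at least $L$ apart.

Let $h=\xi^{N+1}-\xi^N$ on the first $N$ stages. It is a homogeneous trajectory starting at zero, and $c_N(h)\le C_{N+1}^*$. For a good $t\le N-L$, let $\tilde h$ follow $h$ through time $t$, be steered to zero as above, and then remain zero.

Both $\xi^N$ and $\xi^{N+1}$ are orthogonal to $\tilde h$ in the cost inner product. So is $h$, and Cauchy–Schwarz gives

$$c_t(h)\le\big(c_{t+L}(h)-c_t(h)\big)^{1/2}\big(L\,c_t(h)\big)^{1/2}.$$

Thus $c_{t+L}(h)\ge(1+1/L)\,c_t(h)$. Iterating over the good times yields

$$c_j(\xi^{N+1}-\xi^N)\le(1+1/L)^{-cN}\,C_{N+1}^*$$

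for all large $N$. The right side decays geometrically. □
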